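# Minimax Estimation of the Selected Treatment Mean in a Two-Stage Drop-the-Losers Design with Many Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $k$ Gaussian treatments with known variance $\sigma^2$ is given to $n_1$ subjects, and the one with the largest sample mean is given to $n_2$ more. For $k=2$, the minimax mean squared error for estimating the selected mean is known to be $\sigma^2/(n_1+n_2)$. We show that no estimator attains this value when $k\ge3$, and we determine the sharp asymptotics of the minimax risk. As $k\to\infty$, uniformly in $n_1$ and $n_2$, it equals
$$\sigma^2\Big[n_2+\frac{n_1}{2\log k}\Big\{K\Big(\frac{2n_2\log k}{n_1}\Big)+o(1)\Big\}\Big]^{-1}.$$
Here $K$ is a bounded, positive, continuous function given by a variational problem for Poisson processes. For fixed sample sizes, the first stage is therefore worth $(\kappa+o(1))n_1/\log k$ second stage observations, where $\kappa$ is a universal constant. Zeros of Bessel functions give $23.5<\kappa<26.7$. An explicit estimator asymptotically achieves at least 88% of the best possible reduction in maximum risk over the second stage mean. The uniformly minimum variance conditionally unbiased estimator (UMVCUE) achieves less than $1/47$ of it.

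*AMS 2010 subject classifications:* 62F07 · 62F10 · 62C20

## 1 Introduction

A drop-the-losers trial compares several treatments in a first stage and collects further data on the apparent winner only. The second stage mean is unbiased for the effect of the winner, but it discards the first stage. The pooled mean, which is the maximum likelihood estimator (MLE), uses both stages but inherits the selection bias. One would like to know how much the first stage can contribute when nothing is assumed about the true effects.

Cohen and Sackrowitz (1989) and Bowden and Glimm (2008) removed the bias by deriving the UMVCUE. Mean squared error in the single stage problem was studied by Sackrowitz and Samuel-Cahn (1986) and Hwang (1993). For two stages, Lu et al. (2013) showed that the MLE is not minimax if $k\ge3$. Masihuddin and Misra (2022) proved that for $k=2$ it is minimax, with risk $\sigma^2/(n_1+n_2)$, and admissible among equivariant estimators. Masihuddin and Misra (2023) treated two treatments with unknown variance. More recently, Shi and Barber (2026) built confidence intervals for the winner's mean from the gaps between the leading observations. Shah and Li (2026) found minimax rates for a different target, the expected value of a selection rule, with a fixed number of candidates. To our knowledge, the minimax risk of the two-stage design has not been determined beyond $k=2$.

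We extend the minimax theorem of Masihuddin and Misra (2022, Theorem 3.1) by bounding this risk for every $k$ and finding its sharp asymptotic form for all sample sizes. Two borrowed ideas are central. Levit (1980) and Bickel (1981) related the second order minimax risk for a bounded normal mean to least Fisher information and a Dirichlet eigenvalue. Our asymptotically least favourable priors use the invariance of Poisson processes with exponential intensity under independent displacements, as in Ruzmaikina and Aizenman (2005).

Section 2 sets up the problem. Section 3 deals with fixed $k$, and Section 4 proves the main result, Theorem 4.1. Section 5 compares an explicit estimator with the MLE and the UMVCUE. Section 6 describes what remains open, and the Appendix contains three technical proofs.

## 2 Preliminaries

Choose units in which $\sigma^2/n_1=1$, and put $\gamma=n_2/n_1$ and $\tau=\gamma^{-1/2}$. We allow any real $\gamma>0$. By sufficiency, the data are the stagewise sample means
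$$X_i=\mu_i+Z_i\quad(1\le i\le k),\qquad Y=\mu_S-\tau W,\qquad S=\arg\max_iX_i,$$
where $Z_1,\dots,Z_k,W$ are independent $N(0,1)$ variables and $\mu\in\mathbb R^k$ is unknown. The risk of $\delta=\delta(X,Y)$ is $R(\mu,\delta)=\mathbb E_\mu(\delta-\mu_S)^2$. Define $r_k$ and $e_k$ by
$$r_k(\gamma)=\inf_\delta\sup_\mu R(\mu,\delta)=\frac1{\gamma+e_k(\gamma)}.$$
In the original units, the minimax risk is
$$\frac{\sigma^2}{n_2+n_1\,e_k(n_2/n_1)}.\tag{2.1}$$
Thus $e_k$ is the usable fraction of the first stage sample. The theorem of Masihuddin and Misra gives $e_2=1$, and classically $e_1=1$.

Our remaining notation is as follows.

- $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.
- $a=\sqrt{2\log k}$, and $\|\cdot\|$ is the $L^2$ norm.
- $X_{(1)}>X_{(2)}>\cdots$ are the ordered first stage means.
- $U_k=Z_S/a$ and $G_{k,i}=a(X_{(i)}-X_{(i+1)})$.
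- $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$.

If $\mu_i$ is the largest mean, then $Z_S\ge Z_i$. Also $k\,\mathbb E(Z_1-a)_+^2\le1/2$. Hence
$$\mathbb E_\mu\operatorname{dist}(U_k,[0,1])^2\le a^{-2}\quad\text{for all }\mu.\tag{2.2}$$

Let $U$ be square integrable, $G$ a random element, and $W\sim N(0,1)$ independent of $(U,G)$. For $0\le t<\infty$, put
$$m_t(U|G)=\mathbb E\operatorname{Var}(U\mid G,\sqrt t\,U+W),\qquad I_t(U|G)=\frac1{m_t(U|G)}-t\in(0,\infty].$$
If $U$ has an absolutely continuous conditional density $p(u|G)$, write $\mathcal I(U|G)=\mathbb E\{\partial_u\log p(U|G)\}^2$. The first lemma collects standard facts. Part (iii) is the inequality of van Trees (1968), and part (iv) is an identity of Brown (1971).

**Lemma 2.1.**

(i) $I_t(U|G)$ is nondecreasing in $t$, with a limit $I_\infty(U|G)$. If $U$ is bounded, then $m_t$ is continuous in $t$.

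(ii) For $t>0$, $\|\mathbb E(W\mid G,\sqrt t\,U+W)\|^2=1-tm_t=I_t/(t+I_t)$.

(iii) $I_\infty(U|G)\le\mathcal I(U|G)$.

(iv) For $t>0$ and $V=U+t^{-1/2}W$, $\mathcal I(V|G)=t(1-tm_t)\le I_t(U|G)$.

(v) Let $\psi(u,g)$ and $\psi'=\partial_u\psi$ be bounded, and continuous in $u$. Then
$$\mathbb E\{V-t^{-1}\psi(V,G)-U\}^2=t^{-1}-t^{-2}\,\mathbb E(2\psi'-\psi^2)(V,G),\tag{2.3}$$
and $I_\infty(U|G)\ge\mathbb E(2\psi'-\psi^2)(U,G)$.

*Proof.* (i) An observation of precision $t+s$ is equivalent to two independent observations of precisions $t$ and $s$. Combining the best estimator based on the first linearly with the second gives $1/m_{t+s}\ge1/m_t+s$. Continuity holds because the law of $(U,G,\sqrt t\,U+W)$ is continuous in total variation.

(ii) The conditional variance of $W$ is $t$ times that of $U$.

(iii) Given $G$, the van Trees inequality bounds the Bayes risk below by the reciprocal of $t$ plus the Fisher information of $p(\cdot|G)$. Jensen's inequality then gives $m_t\ge1/(t+\mathcal I)$.

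(iv) The conditional score of $V$ is $-\sqrt t\,\mathbb E(W|G,V)$. Apply (ii).

(v) Gaussian integration by parts gives (2.3). By (iv), $I_t\ge t-t^2m_t\ge\mathbb E(2\psi'-\psi^2)(V,G)$. Let $t\to\infty$. ∎

Estimating $\mu_S=X_S-Z_S$ amounts to estimating $Z_S$ from $X$ and $X_S-Y=Z_S+\tau W$. The Bayes risk of a prior $\pi$ is therefore $m_\gamma(Z_S|X)$.

**Lemma 2.2.**

(i) $e_k(\gamma)=\inf_\pi I_\gamma(Z_S|X)$, and a location and permutation equivariant minimax estimator exists.

(ii) $e_k(\gamma)$ is nondecreasing in $\gamma$ and nonincreasing in $k$.

(iii) $e_k(\gamma')\le(1+1/\gamma)\,e_k(\gamma)$ for all $\gamma,\gamma'>0$.

**Lemma 2.3.** Let $P$ and $Q$ be two laws for a pair $(W,D)$, with $W\sim N(0,1)$ under both. Let $h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. For an absolute constant $C$,
$$\|\mathbb E_P(W|D)\|_P\le\|\mathbb E_Q(W|D)\|_Q+Ch^{9/10}.$$

Both lemmas are proved in the Appendix.

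## 3 The minimax risk for a fixed number of treatments

Write $\delta_M=(X_S+\gamma Y)/(1+\gamma)$ for the MLE. Its failure to be minimax for $k\ge3$ leaves open whether some other estimator attains $\sigma^2/(n_1+n_2)$. The next theorem rules this out.

**Theorem 3.1.** For every $k\ge3$ and $\gamma>0$,
$$\frac4{2\log k+5}\le e_k(\gamma)<1.$$

*Proof.* Put $\vartheta_i=\max_{l\ne i}X_l-\mu_i$. Then $S=i$ exactly when $Z_i>\vartheta_i$, and $\vartheta_i$ is independent of $Z_i$. Hence
$$\mathbb E Z_S(Z_S-a)=1+\sum_i\mathbb E(\vartheta_i-a)\phi(\vartheta_i)\le1+k\phi(a)\sup_{x\ge0}xe^{-x^2/2}<\tfrac54.$$
So $\mathbb E(Z_S-a/2)^2\le1/w$, where $w=4/(a^2+5)$. The estimator $\{\gamma Y+w(X_S-a/2)\}/(\gamma+w)$ then has risk at most $1/(\gamma+w)$. This proves the first inequality.

For the second, Lemma 2.2(ii) allows us to take $k=3$. We use the information inequality argument in the plane, as in Stein (1956). Write $\phi_i=\phi(x-\mu_i)$ and $\Phi_i=\Phi(x-\mu_i)$, and put
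$$A(\mu)=\mathbb EZ_S^2-1=\sum_i\int\phi_i''\prod_{l\neq i}\Phi_l\,dx.$$
Integration by parts gives $A=-\sum\int\phi_i'\phi_l\Phi_n\,dx$, where the sum is over permutations $(i,l,n)$ of $(1,2,3)$. Expanding $\int(\Phi_1\Phi_2\Phi_3)'''\,dx=0$ now gives $A=3\int\phi_1\phi_2\phi_3\,dx>0$. With $v=1/(1+\gamma)$, we have $R(\mu,\delta_M)=v+v^2A(\mu)$.

Suppose that $e_3=1$. Then some equivariant $\delta$ has risk at most $v$ everywhere. Define $B=(B_1,B_2,B_3)$ by $B_i(\mu)=\mathbb E_\mu[(\delta-\delta_M)1\{S=i\}]$. On $\{S=i\}$, the score for $\mu_i$ is $(\delta_M-\mu_S)/v$. Therefore
$$|B|^2+2v\operatorname{div}B\le\mathbb E(\delta-\delta_M)^2+2v\operatorname{div}B=R(\mu,\delta)-R(\mu,\delta_M)\le-v^2A.$$
The field $B$ is constant in the direction $(1,1,1)$. Multiply by $f^2$, where $f$ is Lipschitz with compact support in the plane $\sum\mu_i=0$, and integrate by parts over that plane:
$$v^2\int Af^2\le\int\big(4vf\,B\cdot\nabla f-|B|^2f^2\big)\le4v^2\int|\nabla f|^2.$$
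Take $f=1$ on the unit disc and $f=(1-\log|\mu|/\log n)_+$ outside it. Then $\int|\nabla f|^2=2\pi/\log n\to0$, which contradicts $A>0$. ∎

## 4 Sharp asymptotics of the minimax risk

We first describe the limiting problem. Given a finite nonzero measure $\nu$ on $(0,1]$, consider the Poisson process on $(0,1]\times\mathbb R$ with intensity
$$\nu(du)\,ue^{-uy}\,dy.\tag{4.1}$$
Label its points $(u_i,y_i)$ so that $y_1>y_2>\cdots$, and set
$$U=u_1,\qquad G=(G_i)_{i\ge1}=(y_i-y_{i+1})_{i\ge1}.$$
We allow $\nu$ to be random, with an arbitrary law $\Pi$. Replacing $\nu(du)$ by $e^{-uz}\nu(du)$ only translates the heights $y_i$, so we may take $\nu$ to be a probability measure when convenient. Define
$$K(t)=\inf_\Pi I_t(U|G),\qquad0\le t\le\infty.\tag{4.2}$$
This function is nondecreasing, and $K(0)\ge4$ because $0<U\le1$.

**Lemma 4.1.**

(a) Given $U=u$, the gap $G_1$ is exponential with rate $u$.

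(b) For nonrandom $\nu$, $\operatorname{Var}(y_1)\le2\,\mathbb EU^{-2}$. If $\nu$ is a random probability measure, then $\mathbb Ey_1^2\le8\,\mathbb EU^{-2}$.

(c) For every $\Pi$, $I_\infty(U|G)\ge\max\{\mathbb EU^{-2},\,4j_{1/\sqrt2}^2\}$.

(d) $K(\infty)\le4j_{\sqrt3/2}^2$.

*Proof.* We use two facts about a Poisson process $\mathcal P$ with intensity $\lambda$ (Last and Penrose, 2017). The Mecke formula states that $\mathbb E\sum_{z\in\mathcal P}F(z,\mathcal P\setminus z)=\int\mathbb EF(z,\mathcal P)\,\lambda(dz)$ for $F\ge0$. The Poincaré inequality states that $\operatorname{Var}F(\mathcal P)\le\int\mathbb E\{F(\mathcal P\cup z)-F(\mathcal P)\}^2\lambda(dz)$ for square integrable $F$.

(a) Fix $\nu$ and put $M_\nu(u)=\mathbb Ee^{-uy_1}$. By the Mecke formula, the law of $(U,G_1)$ is
$$M_\nu(u)\,\nu(du)\;ue^{-ug}\,dg,\qquad g>0.\tag{4.3}$$
Mixing over $\nu$ preserves the conditional law of $G_1$.

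(b) Apply the Poincaré inequality to truncations of $y_1$ and pass to the limit. With (4.3), this gives
$$\operatorname{Var}(y_1)\le\mathbb E\iint(y-y_1)_+^2\,ue^{-uy}\,dy\,\nu(du)=2\,\mathbb EU^{-2}.$$
If $\nu$ has mass one, then $\mathbb P(y_1\le0)=1/e$, so Chebyshev's inequality gives $(\mathbb Ey_1)^2\le e\operatorname{Var}(y_1)$. Averaging over $\nu$ proves the second claim.

(c) Write $j=j_{1/\sqrt2}$. For $\varepsilon>0$ and $0\le u\le1$, define
$$f_\varepsilon(u)=\sqrt{u+\varepsilon}\;J_{1/\sqrt2}\Big(\frac{j(u+\varepsilon)}{1+2\varepsilon}\Big)>0,\qquad\chi(u,g)=\frac{1-e^{-\varepsilon g}}\varepsilon-\frac1{u+\varepsilon},$$
$$\psi_\varepsilon(u,g)=\chi(u,g)-2f_\varepsilon'(u)/f_\varepsilon(u).\tag{4.4}$$
Extend the terms that depend on $u$ to compactly supported $C^1$ functions on $\mathbb R$.

By (a), given $U=u$, the variable $\chi(u,G_1)$ has mean zero and variance $u/\{(u+2\varepsilon)(u+\varepsilon)^2\}$. Thus
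$$\mathbb E(2\chi'-\chi^2\mid U=u)\ge(u+\varepsilon)^{-2}.$$
Bessel's equation gives $-4f_\varepsilon''/f_\varepsilon=4j^2(1+2\varepsilon)^{-2}-(u+\varepsilon)^{-2}$. Consequently,
$$\mathbb E(2\psi_\varepsilon'-\psi_\varepsilon^2\mid U=u)=\mathbb E(2\chi'-\chi^2\mid U=u)-\frac{4f_\varepsilon''(u)}{f_\varepsilon(u)}\ge\frac{4j^2}{(1+2\varepsilon)^2}.\tag{4.5}$$
Apply Lemma 2.1(v) to $\chi$ and to $\psi_\varepsilon$, and let $\varepsilon\downarrow0$.

(d) Let $q=f^2$ be a probability density, with $f$ smooth and supported in $[u_0,1)$ for some $u_0>0$. We first find a nonrandom $\nu$ for which $U$ has density $q$. For a probability measure $\nu$ on $[u_0,1]$, put $\Lambda(y)=\int e^{-uy}\nu(du)$. Then
$$M_\nu(u)=\int ue^{-uy-\Lambda(y)}\,dy.$$
Since $\Lambda(y)\ge e^{u_0|y|}$ for $y<0$, this function is positive, smooth in $u$, and jointly continuous in $(\nu,u)$.

Map $\nu$ to the measure $q(u)e^{-uz}M_\nu(u)^{-1}du$, where $z$ is the unique number giving total mass one. This is a continuous self-map of a weakly compact convex set, so it has a fixed point by the Schauder–Tychonoff theorem. At the fixed point, (4.3) gives $\int q(u)e^{-uz}du=\int M_\nu\,d\nu=1$. Hence $z=0$, and $U$ has density $q$.

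Given all the heights, the law of $U$ depends only on $y_1$. The joint density of $(U,y_1)$ is $q(u)M_\nu(u)^{-1}ue^{-uy-\Lambda(y)}$, and its logarithmic derivative in $u$ is
$$q'(u)/q(u)+\mathbb E(y_1|U=u)-y.$$
Lemma 2.1(iii) and part (b) therefore give
$$I_\infty(U|G)\le\mathcal I(U|y_1,y_2,\dots)=4\int f'^2+\mathbb E\operatorname{Var}(y_1|U)\le\int_0^1\Big(4f'^2+\frac{2f^2}{u^2}\Big)du.$$
By Hardy's inequality, the last expression is continuous on $H_0^1(0,1)$. Let $f$ approach the normalized multiple of $\sqrt u\,J_{\sqrt3/2}(j_{\sqrt3/2}u)$. That function solves $-4f''+2f/u^2=4j_{\sqrt3/2}^2f$, which proves (d). ∎

The next lemma, proved in the Appendix, identifies all limits of the trial. Apart from (4.1), the only possibility is a well separated winner whose error is negligible on the scale $a$.

**Lemma 4.2.** Let $\mu$ have an arbitrary prior $\pi_k$ on $\mathbb R^k$. Every sequence $k\to\infty$ has a subsequence along which, for some $p\in[0,1]$ and some $\Pi$,
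$$\mathbb EF(U_k,G_{k,1},\dots,G_{k,r})\to p\,\mathbb E_\Pi F(U,G_1,\dots,G_r)+(1-p)F_0.\tag{4.6}$$
This holds for every $r$ and every bounded continuous $F$ that tends to a constant $F_0$ as $(u,g_1)\to(0,\infty)$, uniformly in its other arguments.

Conversely, every $\Pi$ can be imitated by a trial with at most $k$ treatments. For fixed $\gamma$, the effect to be measured is only of order $a^{-2}$, so a rate is needed.

**Lemma 4.3.** Fix $\Pi$ and put $b=a-3\sqrt a$. There are $\beta_k\to0$ and $\eta_k\to0$ such that, for all large $k$ and all $\gamma>0$,
$$\Big\{(1-\beta_k)\frac{e_k(\gamma)}{\gamma+e_k(\gamma)}\Big\}^{1/2}\le\Big\{\frac{I_s(U|G)}{s+I_s(U|G)}\Big\}^{1/2}+\eta_k,\qquad s=b^2\gamma.\tag{4.7}$$
If $I_\infty(U|G)<\infty$, then $\eta_k=O(a^{-9/8})$.

*Proof.* Take $\nu\sim\Pi$ with mass one. If $I_\infty<\infty$, then $\mathbb Ey_1^2<\infty$ by Lemma 4.1(b) and (c).

*Step 1: the prior.* Let $W,\xi_0,\xi_1,\dots$ be independent $N(0,1)$ variables, independent of $\nu$ and of the process. Define
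$$x_i=y_i/b,\qquad\mu_i=x_i-bu_i-\xi_i,\qquad c=-\sqrt a+a^{1/4}\xi_0.$$
Retain point $i$ if $\mu_i+bu_i>c$, or equivalently if $x_i-\xi_i>c$. Given $(\nu,c)$, the triples $(u_i,\mu_i,x_i)$ form a Poisson process with intensity
$$\nu(du)\,bu\,e^{-bux}\phi(x-\mu-bu)\,d\mu\,dx=\nu(du)\,bu\,e^{-bu\mu-b^2u^2/2}\,d\mu\;\phi(x-\mu)\,dx.$$
Retention depends only on $(u,\mu,c)$. Hence, given the retained means, the retained $x_i$ are independent $N(\mu_i,1)$ variables. They form the first stage of a trial with a random number $N$ of treatments.

On $\{|c|\le2\sqrt a\}$,
$$\mathbb E(N|\nu,c)=\int e^{-buc+b^2u^2/2}\,\nu(du)\le e^{(b+2\sqrt a)^2/2}=k\,e^{-a^{3/2}+a/2}.$$
If point 1 is not retained, then $y_1\le-b\sqrt a/2$ or $\xi_1+a^{1/4}\xi_0\ge\sqrt a/2$. Let $\beta_k$ be the probability that $N>k$ or point 1 is not retained. Markov's inequality and Gaussian tail bounds give
$$\beta_k\le\mathbb P(y_1\le-b\sqrt a/2)+O(a^{-3}).$$
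So $\beta_k\to0$, and $\beta_k=O(a^{-3})$ if $\mathbb Ey_1^2<\infty$.

*Step 2: the minimax estimator.* If $1\le N\le k$, let $S$ index the highest retained point. Let $D$ consist of the successive gaps between the retained $x_i$, together with $x_S-\mu_S+\tau W$. For other values of $N$, let $D$ be a fixed extra symbol.

An equivariant minimax estimator for $N$ treatments yields an estimator of $x_S-\mu_S$ that is a function of $D$. By Lemma 2.2, its conditional mean squared error is at most $r_N\le r_k$. This gives an estimator of $W$ with conditional mean squared error at most $\gamma r_k$. Estimating $W$ by zero for other $N$, we obtain
$$\|\mathbb E(W|D)\|^2\ge(1-\beta_k)(1-\gamma r_k)=(1-\beta_k)\frac{e_k}{\gamma+e_k}.\tag{4.8}$$

*Step 3: comparison with the Poisson problem.* Define $D'$ like $D$, but with point 1 always retained. Then $\mathbb P(D\ne D')\le\beta_k$, so the laws of $(W,D)$ and $(W,D')$ have squared Hellinger distance $h_1^2\le2\beta_k$. Put
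$$V=bU+\xi_1+\tau W,\qquad T=x_1-a^{1/4}\xi_0.$$
A point $i\ge2$ is retained exactly when $(x_i-x_1)+T-\xi_i>-\sqrt a$. Thus $D'$ is a function of $(G,T,V)$ and $(\xi_i)_{i\ge2}$. The latter sequence is independent of $(W,G,T,V)$, so
$$\|\mathbb E(W|D')\|\le\|\mathbb E(W|G,T,V)\|.$$

Now replace $T$ by $-a^{1/4}\xi_0$, which is independent of $(W,G,V)$. Conditionally on everything except $\xi_0$, this shifts a normal variable of variance $\sqrt a$ by $y_1/b$. The squared Hellinger distance between the two joint laws therefore satisfies
$$h_2^2\le2\,\mathbb E\big[1-\exp\{-y_1^2/(8b^2\sqrt a)\}\big].$$
This bound tends to zero, and it is $O(a^{-5/2})$ if $\mathbb Ey_1^2<\infty$.

Apply Lemma 2.3 twice, and then condition also on $\xi_1$. This gives
$$\|\mathbb E(W|D)\|\le\|\mathbb E(W\mid G,\,bU+\tau W)\|+C\big(h_1^{9/10}+h_2^{9/10}\big).$$
The bounds on $h_1$ and $h_2$ do not involve $\gamma$. Together with (4.8) and Lemma 2.1(ii), this proves the lemma. ∎

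We can now prove the main result.

**Theorem 4.1.** The function $K$ in (4.2) is continuous and nondecreasing on $[0,\infty]$, with
$$K(0)\ge4,\qquad4j_{1/\sqrt2}^2\le K(\infty)\le4j_{\sqrt3/2}^2.$$
The minimax risk (2.1) satisfies
$$\lim_{k\to\infty}\ \sup_{\gamma>0}\big|\,2\log k\cdot e_k(\gamma)-K(2\gamma\log k)\,\big|=0.$$

*Proof.* The bounds and the monotonicity have already been proved. Put $K_k(t)=a^2e_k(t/a^2)$. By Lemma 2.2(i) and scaling, $K_k(t)=\inf_\pi I_t(U_k|X)$. We show that, along any sequence $k\to\infty$,
$$K_k(t_k)\to K(t)\quad\text{whenever }0<t_k<\infty\text{ and }t_k\to t\in[0,\infty].\tag{4.9}$$

*Lower limit.* Pass to a subsequence on which $K_k(t_k)$ tends to its lower limit $L$, which we may assume finite. Choose priors with $I_{t_k}(U_k|X)\to L$, and take a further subsequence and $\Pi$ from Lemma 4.2. Fix $s\in[0,t)$, or $s=0$ if $t=0$. Lemma 2.1(i) gives
$$\liminf m_s(U_k|X)\ge1/(s+L).$$

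Let $d$ be continuous with compact support in $\mathbb R^{r+1}$, and let $\bar u$ be the projection of $u$ onto $[0,1]$. Lemma 4.2 applies, with $F_0=0$, to
$$F(u,g)=\mathbb E\{\bar u-d(g,\sqrt s\,u+W)\}^2.$$
Using (2.2), we obtain
$$\limsup m_s(U_k|X)\le\mathbb E_\Pi\{U-d(G_1,\dots,G_r,\sqrt s\,U+W)\}^2.$$
As $r$ and $d$ vary, these estimators are dense among the square integrable functions of $(G,\sqrt s\,U+W)$. Hence $m_s(U|G)\ge1/(s+L)$, that is, $I_s(U|G)\le L$. The same $\Pi$ serves for all $s$, so $K(t)\le I_t(U|G)\le L$ by Lemma 2.1(i).

*Upper limit.* Fix $\Pi$ with $I_t=I_t(U|G)<\infty$.

If $0<t<\infty$, apply (4.7) with $\gamma=t_k/a^2$. Then $s\to t$, and $e_k/(\gamma+e_k)=K_k(t_k)/\{t_k+K_k(t_k)\}$. It follows that $\limsup K_k(t_k)\le I_t$.

If $t=0$, monotonicity and the previous case give $\limsup K_k(t_k)\le I_s$ for every $s>0$. Moreover, $I_s\to I_0$ as $s\downarrow0$.

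If $t=\infty$, first keep $\gamma$ fixed. The right side of (4.7) is at most $b^{-1}(I_\infty/\gamma)^{1/2}+O(a^{-9/8})$. Hence $\limsup a^2e_k(\gamma)\le I_\infty$. Lemma 2.2(iii) now gives $\limsup K_k(t_k)\le(1+1/\gamma)I_\infty$, and we let $\gamma\to\infty$.

Taking the infimum over $\Pi$ completes the proof of (4.9).

*Uniformity.* Given $s_n\to t$ with $0<s_n<\infty$, choose increasing $k_n$ with $|K_{k_n}(s_n)-K(s_n)|<1/n$. By (4.9), $K(s_n)\to K(t)$, so $K$ is continuous. Continuity, (4.9) and the compactness of $[0,\infty]$ imply uniform convergence. ∎

**Corollary 4.1.1.**

(a) There are absolute constants $c_1,c_2>0$ such that $c_1/\log k\le e_k(\gamma)\le c_2/\log k$ for all $k\ge2$ and $\gamma>0$.

(b) Let $\kappa=K(\infty)/2$. For fixed $n_1$ and $n_2$, the minimax risk is
$$\frac{\sigma^2}{n_2}\Big\{1-\frac{(\kappa+o(1))\,n_1}{n_2\log k}\Big\}\qquad(k\to\infty),\tag{4.10}$$
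and $23.5<\kappa<26.7$.

*Proof.* Part (a) follows from Theorems 3.1 and 4.1 and $e_2=1$. Part (b) follows from Theorem 4.1 and (2.1), with $j_{1/\sqrt2}\approx3.432$ and $j_{\sqrt3/2}\approx3.650$. ∎

## 5 An explicit estimator and comparison with the UMVCUE

The function (4.4) yields an estimator that uses only $Y$ and the two leading first stage means:
$$\delta_\varepsilon=Y+\frac1{a\gamma}\,\psi_\varepsilon\Big(\frac{X_{(1)}-Y}a,\ a(X_{(1)}-X_{(2)})\Big).$$
We compare it with $\delta_M$ and with the UMVCUE $\delta_{BG}=\mathbb E(Y|\mathcal T)$, where $\mathcal T=(S,\delta_M,(X_i)_{i\ne S})$.

**Theorem 5.1.** Fix $\gamma>0$ and $\varepsilon>0$. As $k\to\infty$:

(a) $\displaystyle\sup_\mu R(\mu,\delta_\varepsilon)\le\frac1\gamma-\frac{4j_{1/\sqrt2}^2(1+2\varepsilon)^{-2}-o(1)}{\gamma^2a^2}$;

(b) $\displaystyle\sup_\mu R(\mu,\delta_{BG})\ge\frac1\gamma-\frac{1+o(1)}{\gamma^2a^2}$;

(c) $\displaystyle\sup_\mu R(\mu,\delta_M)\ge\frac{(1+o(1))\,a^2}{(1+\gamma)^2}$.

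*Proof.* (a) Put $F=2\psi_\varepsilon'-\psi_\varepsilon^2$. By (2.3) with $t=a^2\gamma$,
$$R(\mu,\delta_\varepsilon)=\gamma^{-1}-(\gamma a)^{-2}\,\mathbb E_\mu F(U_k+\tau W/a,\ G_{k,1}).$$
Since $F$ is bounded and uniformly continuous, dropping $\tau W/a$ changes the expectation by $o(1)$, uniformly in $\mu$. Apply Lemma 4.2 to any sequence of one-point priors. The bound in (4.5) holds for $\mathbb E_\Pi F$. It also holds for $F_0=F(0,\infty)$, because $\chi(0,\infty)=0$ and $\chi'(0,\infty)=\varepsilon^{-2}$. Every subsequential limit of $\mathbb E_\mu F$ therefore satisfies that bound.

(b) Since $Y=\{(1+\gamma)\delta_M-X_S\}/\gamma$,
$$R(\mu,\delta_{BG})=\gamma^{-1}-\mathbb E\operatorname{Var}(Y|\mathcal T)\ge\gamma^{-1}-\gamma^{-2}\,\mathbb E\operatorname{Var}(X_S\mid S,(X_i)_{i\ne S}).$$
At $\mu=0$, the last conditional law is the standard normal law restricted to $(X_{(2)},\infty)$. Its variance is at most one. If $X_{(2)}>0$, its hazard rate is at least $X_{(2)}$. It is then the image of a standard exponential law under a $1/X_{(2)}$-Lipschitz map, so its variance is at most $X_{(2)}^{-2}$. Finally, for each $0<\rho<1$,
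$$\mathbb P(X_{(2)}\le\rho a)\le k\,\Phi(\rho a)^{k-1}=o(a^{-2}).$$

(c) At $\mu=0$ the risk is $(\mathbb EZ_S^2+\gamma)/(1+\gamma)^2$, and $Z_S/a\to1$ in probability. ∎

**Remark 5.1.1.** Measure an estimator by how far its maximum risk falls below the risk of $Y$. By (4.10), the best possible reduction is asymptotic to $2\kappa/(\gamma a)^2$. For small $\varepsilon$, the estimator $\delta_\varepsilon$ asymptotically achieves a fraction of at least $23.5/26.7>0.88$ of it. The UMVCUE achieves a fraction of at most $1/(2\kappa)<1/47$, and the maximum risk of the MLE diverges.

## 6 Concluding Remarks

The first stage counts in full for two treatments and for no larger number. Its usable fraction has order $1/\log k$ for all sample sizes, and Theorem 4.1 identifies the limiting coefficient.

That coefficient is given by the variational formula (4.2), which we have not evaluated in closed form. The limit is also approached slowly. Since $e_k\le1$, the approximation $e_k\approx\kappa/\log k$ is not a numerical guide for trials of ordinary size, where Theorem 3.1 is the relevant guarantee. Finding an explicit minimax estimator for fixed $k\ge3$ and treating unknown variance remain open.

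## Appendix

**Proof of Lemma 2.2.** (i) We use the usual minimax and Hunt–Stein arguments. Let $r^*\le r_k\le\tau^2$ be the supremum of the Bayes risks. Take finite parameter sets $\Theta_n$ increasing to a dense set. The separating hyperplane theorem gives an estimator with risk at most $r^*+1/n$ on $\Theta_n$.

The density of $(X,Y)$ is locally bounded above and away from zero. So these estimators have a subsequence converging weakly in $L^2_{\rm loc}$ to some $\delta$. Risk is weakly lower semicontinuous, so $R(\mu,\delta)\le r^*$ on the dense set. By Fatou's lemma the bound holds for all $\mu$. Hence $r_k=r^*$ and $\delta$ is minimax.

By convexity, the averages
$$\frac1{2n}\int_{-n}^n\{\delta(x+s\mathbf 1,y+s)-s\}\,ds$$
are also minimax. Under any fixed translation they are equivariant up to an error $O(1/n)$ in $L^2_{\rm loc}$. A weak limit point is therefore minimax and has a location equivariant version. Averaging it over permutations completes (i).

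(ii) Monotonicity in $\gamma$ follows from (i) and Lemma 2.1(i). For monotonicity in $k$, extend a prior on $\mathbb R^{k-1}$ by setting $\mu_k=-L$. On $\{S\ne k\}$, the posterior variance of $\mu_S$ is the same as in the smaller trial. This event increases to an event of probability one as $L\to\infty$. Hence $r_k\ge r_{k-1}$.

(iii) Fix a prior. Let $\xi$ be an independent standard normal vector, put $\rho=1/(1+\tau^2)$, and define
$$X'=X/\sqrt\rho,\qquad Z'=\sqrt\rho\,(Z+\tau\xi),\qquad\mu'=X'-Z'=\frac{\mu+(1-\rho)Z-\rho\tau\xi}{\sqrt\rho}.$$
Since $1-\rho-\rho\tau^2=0$, the vector $Z'$ is standard normal and independent of $\mu'$. So $X'$ is a first stage sample under a new prior, and it has the same winner as $X$. By (i) and Lemma 2.1(i), (iii) and (iv),
$$e_k(\gamma')\le\mathcal I(Z_S'|X')=\rho^{-1}\mathcal I(Z_S+\tau\xi_S|X)\le(1+1/\gamma)\,I_\gamma(Z_S|X).$$
Take the infimum over the original prior. ∎

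**Proof of Lemma 2.3.** Let $W_\ell$ be the projection of $W$ onto $[-\ell,\ell]$, so that $\|W-W_\ell\|\le e^{-\ell^2/4}$. Choose a version $\psi$ of $\mathbb E_P(W_\ell|D)$ with $|\psi|\le\ell$ everywhere. Put
$$x=\|\psi\|_P,\qquad s=\|\mathbb E_Q(W_\ell|D)\|_Q,\qquad d=\ell h.$$
Then $\|\psi\|_Q\le x+d$. Factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$ and apply the Cauchy–Schwarz inequality:
$$x^2=\mathbb E_P\psi W_\ell\le\mathbb E_Q\psi W_\ell+d(\|\psi\|_P+\|\psi\|_Q)\le(x+d)s+d(2x+d).$$
This implies $x\le s+3d$. The asserted inequality thus holds with error $3\ell h+2e^{-\ell^2/4}$. Take $\ell=h^{-1/10}$. ∎

**Proof of Lemma 4.2.** The normal hazard rate satisfies $z_+\le\phi(z)/\bar\Phi(z)\le z_++1$. Hence, uniformly in $\theta\in\mathbb R$ and in bounded $y$,
$$\bar\Phi(\theta+y/a)=\bar\Phi(\theta)\exp\{-\theta_+y/a+O(1/a)\}.\tag{A.1}$$
Given $\mu$, $S$ and the losing observations, $Z_S$ is a truncated normal variable whose density at $z$ is at most $z_++1$. Therefore
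$$\mathbb P(U_k\le\varepsilon,\ G_{k,1}\le g)\le g(\varepsilon+1/a).\tag{A.2}$$
Consequently, on any events where $U_k\to0$ in probability, we also have $G_{k,1}\to\infty$ and $F\to F_0$ in probability.

For each positive integer $n<k$, let $c$ solve $\sum_i\bar\Phi(c-\mu_i)=n$. Suppressing the dependence on $n$ and $k$, put
$$\theta_i=c-\mu_i,\qquad u_i=\min\{1,(\theta_i)_+/a\},\qquad y_i=a(X_i-c).$$
Define
$$\nu_{k,n}=\sum_i\bar\Phi(\theta_i)\,\delta_{u_i},\qquad q_{k,n}=\mathbb P_\mu(X_S\le c)\le e^{-n},$$
where $\delta_u$ is a point mass. For each $n$, the pair $(\nu_{k,n},q_{k,n})$ lies in a compact metric space. Pass to a subsequence along which these pairs converge in law, jointly in $n$. By Skorokhod's theorem, we can couple the mean vectors so that the pairs converge almost surely to limits $(\nu_n,q_n)$. We argue conditionally on all the mean vectors.

For $0<\varepsilon<1$, at most $n/\bar\Phi(\varepsilon a)$ treatments have $u_i<\varepsilon$. Hence
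$$\mathbb P(u_S<\varepsilon,\ U_k>2\varepsilon)\le n\,\bar\Phi(2\varepsilon a)/\bar\Phi(\varepsilon a)\to0.\tag{A.3}$$

*Case 1: every $\nu_n$ is concentrated at zero.* Then
$$\mathbb P(u_S\ge\varepsilon)\le q_{k,n}+\nu_{k,n}([\varepsilon,1])\le e^{-n}+o(1).$$
Since $n$ is arbitrary, (A.3) and (2.2) give $U_k\to0$ in probability. So (4.6) holds conditionally, with weight $p_*=0$ on the Poisson term.

*Case 2: some $\nu_n$ charges $(0,1]$.* Use the first such $n$, and let $\nu$ be the restriction of $\nu_n$ to $(0,1]$. Choose $\varepsilon_k\to0$ so slowly that $a\varepsilon_k\to\infty$ and the restriction of $\nu_{k,n}$ to $[\varepsilon_k,1]$ converges weakly to $\nu$. Put $\mathcal L=\{i:u_i\ge\varepsilon_k\}$.

For each $y$, (A.1) gives
$$\sum_{i\in\mathcal L}\mathbb P(y_i>y)\,\delta_{u_i}\to e^{-uy}\nu(du)\ \text{weakly},\qquad\max_{i\in\mathcal L}\mathbb P(y_i>y)\to0.$$
Here the treatments with $\theta_i>a$ contribute at most $k\bar\Phi(a+y/a)\to0$.

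Independent, uniformly negligible points whose total mean measures converge vaguely have a Poisson limit (Kallenberg, 2002, Chapter 16). Thus $\{(u_i,y_i):i\in\mathcal L\}$ converges in law on $[0,1]\times(-\infty,\infty]$ to the process (4.1). The limiting heights are distinct and decrease to $-\infty$, so the $r+1$ highest points converge jointly. For the highest point, $Z_i/a=\theta_i/a+y_i/a^2=u_i+o_P(1)$.

By (A.1), the expected number of $i\notin\mathcal L$ with $y_i$ in a fixed bounded interval tends to zero. Let $A_k$ be the event that $y_i\le0$ for all $i\notin\mathcal L$. It is independent of the observations in $\mathcal L$, and
$$\mathbb P(A_k)=\frac{q_{k,n}}{\mathbb P(y_i\le0\text{ for all }i\in\mathcal L)}\to q_ne^{\nu((0,1])}=:p_*.$$
Outside an event of vanishing probability, the $r+1$ leaders belong to $\mathcal L$ on $A_k$, while the winner lies outside $\mathcal L$ on $A_k^c$. On $A_k^c$, (A.3) and (2.2) give $U_k\to0$ in probability. By (A.2), the conditional limit in (4.6) is therefore $p_*\mathbb E_\nu F+(1-p_*)F_0$.

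Finally, integrate over the mean vectors by dominated convergence. This gives (4.6) with $p=\mathbb Ep_*$ and with $\Pi$ the law of $\nu$ weighted by $p_*/p$. If $p=0$, any $\Pi$ will do. ∎
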